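# Matching upper and lower rates of convergence for Lalley's estimate of a chaotic time series

Claude

*Autonomous unpublished manuscript*

## Contents

1 Introduction
2 Lalley's Filter
3 Numerical results (3.1 Smale's Solenoid map, 3.2 Anosov maps of the torus)
4 Convergence rate
5 Conclusion

## Abstract

Lalley's filter denoises a series of length $n$ by averaging over the times at which a window of $2\kappa+1$ observations nearly repeats. We find its mean square error up to constant factors, for every $\kappa$ between a constant and $n/20$. The signal is an SRB-distributed orbit on a mixing $C^2$ hyperbolic attractor with $u\ge1$ unstable directions. The noise is i.i.d., centered, bounded below a fifth of the separation threshold, and has a density of bounded variation. No such window, even one chosen with knowledge of the signal, gives a typical error $n^{-\alpha}$ with $\alpha>1/(2+2u)$. In particular, Stover's assertion that every $\alpha<1/2$ is achieved fails. On surfaces, a window chosen from the data achieves $n^{-1/4+o(1)}$ in probability. For conformal attractors we express the best mean square exponent through topological pressure.

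## 1 Introduction

Suppose we observe $Y_i=X_i+Z_i$, $1\le i\le n$, where $X_i$ is an orbit of an unknown chaotic map $F$ and $Z_i$ is noise. Lalley [Lal99] estimates $X_i$ by comparing windows of half-width $\kappa$, and proves consistency for windows growing more slowly than $\log n$. Stover [Sto04] tabulated the error of this filter on the solenoid for $\kappa=1,\dots,12$. The error falls until $\kappa=4$ and then rises. Beyond $\kappa=8$ the filter hardly alters the data. We ask what law is behind that table, and how accurate the filter is at its best window.

We work on a mixing $C^2$ hyperbolic attractor, with small bounded i.i.d. noise having a density of bounded variation (Hypotheses 2.1–2.3). Let $u$ be the unstable dimension and $h$ the entropy of the SRB measure. For windows between a constant and $n/20$ we prove the following.

- The mean square error is comparable to a sum of two quantities defined by the dynamics alone (Theorem 4.1). For conformal attractors this gives a pressure formula for the best exponent (Corollary 4.2).
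- The root mean square error is at least $cn^{-1/(2+2u)}\ge cn^{-1/4}$ (Corollary 4.1). The same exponent limits the error at a typical time, however the window is selected. On surfaces it is attained in probability by the longest window that leaves $\sqrt n$ matches (Theorem 4.3).
- The filter stops working at $\kappa\approx(\log n)/2h$. The transition has a Gaussian profile unless the logarithm of the unstable Jacobian is cohomologous to a constant (Corollary 4.3).
- Below an explicit critical window, the maximum error is determined up to a power of $\log n$. Above that window it does not decay polynomially (Theorem 4.2).

These results contradict [Sto04, Corollary 4.1], which asserts a maximum error of $n^{-\alpha}$ for every $\alpha<1/2$ when $\kappa=o(\log n)$. For those windows the maximum error is $n^{-o(1)}$ in probability. Stover's estimate of the noise term is not at issue. The faulty step is his equation (10), which treats the bias bound $e^{-C\kappa}$ as polynomially small.

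The closest earlier work is that of Lalley and Nobel [LN06]. They extend consistency to expansive maps, bound the bias and noise terms from above, and introduce variable windows. From them and from [Lal99] we take the observation that the noise at the center of a window does not decide whether it matches, and the idea of splitting the matches into independent classes. We know of no earlier lower bound on the rate of this filter, and no analysis of windows proportional to $\log n$.

The scale $(\log n)/h$ is familiar from recurrence times. See [VLS11] for its role in noise-free prediction, and [Kon98, CGS99] for its Gaussian fluctuations. A related filter is due to Schreiber [Sch93].

## 2 Lalley's Filter

Let $\mathcal M$ be a smooth submanifold of $\mathbf R^d$, possibly an open set. Distances are Euclidean.

**HYPOTHESIS 2.1** *$F$ is a $C^2$ diffeomorphism between open subsets of $\mathcal M$. The set $\Lambda$ is a topologically mixing hyperbolic attractor, with splitting $E^s\oplus E^u$ and $u=\dim E^u\ge1$. The signal is $X_i=F^iX_0$, where $X_0$ has the SRB distribution $\mu$.*

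Fix a separation threshold $\Delta$, so that distinct $x,y\in\Lambda$ satisfy $|F^kx-F^ky|>\Delta$ for some $k\in\mathbf Z$.

**HYPOTHESIS 2.2** *The $Z_i$ are i.i.d. and independent of the signal, with $EZ_i=0$, $|Z_i|\le\delta$ and $5\delta<\Delta$.*

**HYPOTHESIS 2.3** *The total variation distance between the laws of $Z_0$ and $Z_0+v$ is $O(|v|)$.*

The last condition says that the noise has a density of bounded variation. It holds for the uniform law on a ball, and it implies that each coordinate has a bounded density. All three hypotheses are assumed throughout.

For $i\in I=\{\kappa+1,\dots,n-\kappa\}$ the filter is
$$A_i=\Big\{\nu\in I:\max_{|k|\le\kappa}|Y_{\nu+k}-Y_{i+k}|<3\delta\Big\},\qquad \hat X_i=\frac1{|A_i|}\sum_{\nu\in A_i}Y_\nu=\bar X_i+\bar Z_i .$$
Here $\bar X_i$ and $\bar Z_i$ are the averages of $X_\nu$ and $Z_\nu$ over $A_i$. We write $W_i=(Y_{i+k})_{|k|\le\kappa}$ for the window at $i$.

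Constants $K,c>0$ and $\theta\in(0,1)$ may change from line to line. They depend on the system, the noise law and any fixed radius, but never on $n$, $\kappa$ or $i$. The symbol $\asymp$ denotes equality up to such factors. We always assume $\kappa_0\le\kappa\le n/20$, where $\kappa_0$ is a large constant.

Put $\phi=-\log|\det DF|_{E^u}|$ and $f_j^k=\sum_{l=j}^kf\circ F^l$, and let $\mathcal P$ denote topological pressure. Then $\mu$ is the equilibrium state of $\phi$, $\mathcal P(\phi)=0$, and $h=-\int\phi\,d\mu>0$. Define
$$B_\kappa(x,r)=\{y\in\Lambda:|F^kx-F^ky|\le r\text{ for }|k|\le\kappa\},\qquad p_\kappa(x)=\exp\phi_{-\kappa}^{\kappa}(x).$$
Let $Q_r$ be the measure $\mu(dx)\mu(dy)/p_\kappa(x)$ restricted to the pairs with $y\in B_\kappa(x,r)$. Our rates involve
$$b(\kappa,r)=\int|x-y|^2\,dQ_r,\qquad \ell(\kappa,r)=\max_{x\in\Lambda,\ y\in B_\kappa(x,r)}|x-y|,\qquad v_n(\kappa)=\int\frac{d\mu}{1+np_\kappa}.$$
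We omit $r$ when $r=\Delta$.

Call $F$ *conformal* if, in some smooth Riemannian metric, $DF$ is a similarity on $E^s$ and on $E^u$ at every point of $\Lambda$. This is automatic on surfaces. In that case we use this metric to define $\phi$, $\psi^u=\phi/u$ and $\psi^s=\log\|DF|_{E^s}\|$. A change of metric changes $\phi$ by a coboundary.

We quote three known lemmas. For the first two see [Bow75], [KH95, Chapters 18–20], [PP90] and [You02].

**LEMMA 2.1**

(a) *If $y\in B_k(x)$, then $|x-y|\le K\theta^k$.*

(b) *Let $\rho>0$ be small. Sufficiently close $x,y\in\Lambda$ determine continuously a point $[x,y]\in\Lambda$ whose orbit is within $\rho$ of that of $x$ at times $k\ge0$, and within $\rho$ of that of $y$ at times $k\le0$. If the forward orbits of $x,z\in\Lambda$ stay within $2\rho$, then $|F^kx-F^kz|\le K\theta^k|x-z|$. The same holds backward in time.*

(c) *Let $0<r\le\Delta$. The set of $y$ whose orbit is within $r$ of that of $x$ at times $j,\dots,k$ has measure $\asymp\exp\phi_j^k(x)$. On this set $\phi_j^k$ varies by at most $K$.*

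By (c), both marginals of $Q_r$ are at most $K\mu$. Fix a small $\rho<\delta$ with $5\delta+2\rho\le\Delta$. Fix $L<\kappa_0$ so large that the bound in (a) is less than $\rho$ for $k\ge L$.

Take a Markov partition with cells of diameter less than $\rho$, and let $\omega=(\omega_k)$ be the itinerary of $X_0$. For an allowed word $w$ on an interval of times, let $\mu[w]$ be its probability and $C_w\subset\Lambda$ its closed cylinder. A word of *level* $k$ is a word on $[-k,k]$. Time $i$ *carries* such a word $w$ if $(\omega_{i-k},\dots,\omega_{i+k})=w$.

**LEMMA 2.2**

(a) *If $w$ is a word on $[j,k]$ and $x\in C_w$, then $\mu[w]=\mu(C_w)\asymp\exp\phi_j^k(x)\le K\theta^{k-j}$.*

(b) *If $H$ depends on $(\omega_k)_{k\le0}$ and $H'$ on $(\omega_k)_{k>g}$, with $g\ge0$, then $|P(H\cap H')-P(H)P(H')|\le K\theta^gP(H)P(H')$.*

(c) *Given $(\omega_k)_{k\le0}$, the probability that $X_0$ lies in any given ball of radius $t$ is at most $Kt^u$.*

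(d) *For Hölder $f$ we have $\int\exp f_1^k\,d\mu\asymp e^{k\mathcal P(\phi+f)}$, and the sums $f_1^k$ obey the central limit theorem. The function $t\mapsto\mathcal P(tf)$ is analytic and convex, with derivative the mean of $f$ under the Gibbs state of $tf$. Unless $f$ is cohomologous to a constant, this function is strictly convex and the limiting variance is positive.*

Part (c) expresses the absolute continuity of $\mu$ along unstable manifolds.

**LEMMA 2.3** ([RV15, Theorem 1.2], rescaled) *If independent real random variables have densities bounded by $M_1,\dots,M_N$, then their sum has a density bounded by $\sqrt2\,(\sum_jM_j^{-2})^{-1/2}$.*

## 3 Numerical results

We apply the results of Section 4 to two examples. No new simulations are reported.

### 3.1 Smale's Solenoid map

The map $(\vartheta,z)\mapsto(2\vartheta,\lambda z+\frac12e^{i\vartheta})$ of the solid torus, with $0<\lambda<\frac12$, is conformal. Here $\phi$ is cohomologous to $-\log2$ and $\psi^s=\log\lambda$. Theorem 4.1 and Lemma 4.2 give
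$$E|\hat X_i-X_i|^2\asymp4^{-\kappa}+\min(1,4^\kappa/n).$$
The best window is $\frac14\log_2n+O(1)$, and the filter fails at $\frac12\log_2n+O(1)$. For Stover's $n=100{,}000$ the leading terms are $4.15$ and $8.3$.

His table lists $T_1=\sum|Y_i-X_i|^2$, $T_2=\sum|\hat X_i-Y_i|^2$ and $T_3=\sum|\hat X_i-X_i|^2$. From these we recover $\sum Z_i\cdot(\hat X_i-X_i)=(T_1+T_3-T_2)/2$. This is a proxy for the noise part of $T_3$, because $Z_i$ enters $\hat X_i$ with weight $1/|A_i|$.

| $\kappa$ | $T_3$ | noise part | remainder |
|---|---|---|---|
| 2 | 2047.5 | 23 | 2024 |
| 3 | 499.9 | 74 | 426 |
| 4 | 371.1 | 259 | 112 |
| 5 | 1110.4 | 1084 | 27 |
| 6 | 4275.0 | 4259 | 16 |

*Table 1: The solenoid errors of [Sto04], split into two parts.*

Apart from the last small remainder, each step changes both columns by a factor of roughly four, as the formula suggests. This is only an illustration, since Stover's noise is too large for Hypothesis 2.2.

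### 3.2 Anosov maps of the torus

Let $F$ be a $C^2$ Anosov diffeomorphism of an embedded 2-torus. *Its best mean square error is $n^{-1/2+o(1)}$ if $F$ is $C^1$ conjugate to a linear automorphism. Otherwise it is larger by a power of $n$.*

Indeed, by Corollary 4.1 the exponent $1/2$ requires $\phi$ to be cohomologous to $-h$. When this holds, Corollary 4.2 and Lemma 4.2 give the exponent $\beta/(\beta+2h)$, where $\beta=\min\{2h,\ h-\mathcal P(2\psi^s)\}$. We have $\mathcal P(0)=h$, and $\mathcal P(\psi^s)=0$ because the torus is also an attractor for $F^{-1}$. By convexity $\mathcal P(2\psi^s)\ge-h$, with equality exactly when $\psi^s$ is cohomologous to $-h$.

Thus the exponent is $1/2$ exactly when every periodic orbit has the Lyapunov exponents of the linear model. By de la Llave's theorem [Lla92], this is equivalent to $C^1$ conjugacy.

## 4 Convergence rate

The theorems rest on six lemmas. The first two describe the bias scale.

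**LEMMA 4.1** *For fixed $r\in(0,\Delta]$ we have $b(\kappa,r)\asymp b(\kappa)$ and $\ell(\kappa,r)\asymp\ell(\kappa)$. Also $\ell(\kappa+j)\le K\theta^j\ell(\kappa)$ for $j\ge0$.*

PROOF: Let $y\in B_\kappa(x)$ and $z=[x,y]$. The orbits of $x$ and $y$ are within $\rho$ at times $|k|\le\kappa-L$. Hence
$$|F^kz-F^kx|\le2\rho\quad(k\ge L-\kappa),\qquad|F^kz-F^ky|\le2\rho\quad(k\le\kappa-L).\tag{1}$$
By Lemma 2.1(a) there is $j_0=j_0(r)$ with $F^{j_0}z\in B_\kappa(F^{j_0}x,r/2)$ and $F^{-j_0}z\in B_\kappa(F^{-j_0}y,r/2)$. Since $F^{\pm1}$ are Lipschitz on $\Lambda$,
$$|x-y|\le K\big(|F^{j_0}x-F^{j_0}z|+|F^{-j_0}z-F^{-j_0}y|\big).\tag{2}$$
This gives $\ell(\kappa)\le K\ell(\kappa,r)$.

If $y\in B_{\kappa+j}(x)$ with $j\ge L$, then (1) at level $\kappa+j$ gives $F^{L-j}z\in B_\kappa(F^{L-j}x)$. Lemma 2.1(b) then gives $|x-z|\le K\theta^j\ell(\kappa)$. The distance $|z-y|$ is bounded in the same way, which proves the last assertion.

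To treat $b$, put $\eta(x)^2=p_\kappa(x)^{-1}\int_{B_\kappa(x,r)}|x-y|^2\mu(dy)$, so that $\int\eta^2d\mu=b(\kappa,r)$. If $x'\in B_\kappa(x,r/2)$, average $|x-x'|\le|x-y|+|x'-y|$ over $y\in B_\kappa(x,r/2)$. This yields $|x-x'|\le K(\eta(x)+\eta(x'))$. Apply this to both terms of (2). As $\mu$ is invariant, the bound $b(\kappa)\le Kb(\kappa,r)$ follows once the image of $Q_\Delta$ under $(x,y)\mapsto z$ is at most $K\mu$.

Let $w$ have level $N>\kappa$ and fix $z_0\in C_w$. If $z\in C_w$, then (1) keeps $x$ within $3\rho$ of the orbit of $z_0$ on $[L-\kappa,N]$, and $y$ within $3\rho$ of it on $[-N,\kappa-L]$. By Lemma 2.1(c),
$$Q_\Delta(z\in C_w)\le K\exp\big(\phi_{L-\kappa}^N+\phi_{-N}^{\kappa-L}-\phi_{-\kappa}^\kappa\big)(z_0)\le K\mu[w].$$
These cylinders cover $\Lambda$ and their diameters tend to zero as $N\to\infty$, so the image is at most $K\mu$. The reverse inequalities are trivial. ∎

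**LEMMA 4.2** *Let $F$ be conformal, and put $\ell_\kappa=\exp(\psi^s)_{-\kappa}^{-1}+\exp(\psi^u)_1^\kappa$. Then $\operatorname{diam}B_\kappa(x)\asymp\ell_\kappa(x)$ and*
$$b(\kappa)\asymp e^{\kappa\mathcal P(\phi+2\psi^s)}+e^{\kappa\mathcal P(\phi+2\psi^u)}.$$

PROOF: Local stable manifolds are uniformly $C^2$. So $F$ multiplies the Riemannian distance from $x\in\Lambda$ to a nearby point $z$ of its stable manifold by $e^{\psi^s(x)}(1+O(|x-z|))$. The errors are summable along the orbit, whence $|F^kx-F^kz|\asymp|x-z|\exp(\psi^s)_0^{k-1}(x)$. The analogous statement holds on unstable manifolds. With (1), this gives $\operatorname{diam}B_\kappa(x)\le K\ell_\kappa(x)$.

The local stable and unstable sets of size $\rho$ in $\Lambda$ have diameters bounded below. Applying $F^{\kappa}$ or $F^{-\kappa}$ to one of them, we find $x'\in B_\kappa(x,\rho)$ with $|x-x'|\ge c\ell_\kappa(x)$. For a large fixed $j$, the set $B_{\kappa+j}(x',\rho)\subset B_\kappa(x)$ has diameter at most $K\theta^j\ell_\kappa(x)\le|x-x'|/2$. Its measure is at least $cp_\kappa(x)$. Hence $b(\kappa)\asymp\int\ell_\kappa^2\,d\mu$, and Lemma 2.2(d) applies. ∎

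The next lemma limits what can be learned from a single window, even if $F$ is known. Write $W^x=(F^kx+Z_k)_{|k|\le\kappa}$.

**LEMMA 4.3** *Let $\Psi$ be any measurable $\mathbf R^d$-valued function of a window.*

(a) $E|\Psi(W^{X_0})-X_0|^2\ge c\,b(\kappa)$.

(b) *If $w$ has level $\kappa+j$ and $x\in C_w$, then*
$$P\big(|\Psi(W^{X_0})-X_0|\le t\mid X_0\in C_w\big)\le Kt^u\exp(-\phi_1^{\kappa+j}(x))+K\theta^j.$$

(c) *$b(\kappa)\ge ce^{-\beta_0\kappa}$, where $\beta_0=-\mathcal P((1+2/u)\phi)$.*

PROOF: By Hypothesis 2.3, the laws of $W^x$ and $W^y$ differ in total variation by at most $K\sum_{|k|\le\kappa}|F^kx-F^ky|$. By Lemma 2.1(a), this is at most $K\theta^j$ if $y\in B_{\kappa+j}(x)$. It is at most $1/2$ if $y\in B_\kappa(x,r_0)$, for a small fixed $r_0$.

In the latter case, Le Cam's two-point argument gives
$$E|\Psi(W^x)-x|^2+E|\Psi(W^y)-y|^2\ge|x-y|^2/4 .$$
Integrate against $Q_{r_0}$ and use Lemma 4.1 to obtain (a).

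Now let $w$ have level $k$, let $w^-$ be its restriction to $[-k,0]$, and let $O$ be a ball of radius $t$. By Lemma 2.2(a) and (c), for $x\in C_w$,
$$\mu(O\cap C_w)/\mu[w]\le Kt^u\mu[w^-]/\mu[w]\le Kt^u\exp(-\phi_1^k(x)).\tag{3}$$
For (b), replace $W^{X_0}$ by $W^x$ at a cost of $K\theta^j$. Then apply (3) to the ball centered at $\Psi(W^x)$.

For (c), take $k=\kappa$. By (3), half the mass of $C_w\subset B_\kappa(x)$ lies at distance at least $c\exp(\phi_1^\kappa(x)/u)$ from $x$. Square, integrate and use Lemma 2.2(d). ∎

We next bracket $A_i$ between two sets that do not depend on the noise. Let $w$ be the level-$\kappa$ word carried by $i$, and put
$$m=n\mu[w],\qquad S_i=\{\nu\in I:\nu\text{ carries }w\},\qquad D_i=\{\nu\in I:X_\nu\in B_\kappa(X_i,5\delta)\}.$$
Then $i\in S_i\subset A_i\subset D_i$ and $v_n(\kappa)\asymp E(1+m)^{-1}$.

**LEMMA 4.4**

(a) *The times in $D_i$ carry words from a list of at most $K$ words. The list is determined by $w$, and each word on it has probability $\asymp\mu[w]$. Moreover $P(\nu\in D_i\mid w)\le K(\theta^{|\nu-i|}+\mu[w])$, so $E(|D_i|\mid w)\le K(1+m)$.*

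(b) $P(|S_i|<(1+m)/16\mid w)\le K/(1+m)$.

(c) *Fix $\epsilon>0$ and let $n$ be large. A given level-$\kappa$ word with $m\ge n^\epsilon$ is carried by between $m/8$ and $2m$ times in $I$, except with probability $\exp(-n^{\epsilon/2})$.*

(d) *$P(D_i\ne\{i\},\ m\le t)\le Kt+o(1)$ as $\kappa\to\infty$, uniformly in $n$, $i$ and $t$.*

PROOF: (a) Fix $x\in C_w$. The cylinder of any word carried by a time in $D_i$ lies in $B_\kappa(x,5\delta+2\rho)\subset B_\kappa(x)$. Both that cylinder and $B_\kappa(x)$ have measure $\asymp p_\kappa(x)$, which bounds the list. If $0<|\nu-i|\le2\kappa$, a word at $\nu$ prescribes $|\nu-i|$ symbols outside the window at $i$. If $|\nu-i|>2\kappa$, the two windows are disjoint. Lemma 2.2(a) and (b) give the bound in both cases.

(b) We may assume $m>1$. On one side of $i$ there are $N\ge n/4$ consecutive times in $I$ at distance more than $2\kappa$ from $i$. Count those that carry a fixed word $w$. The covariance of two indicators at lag $k$ is at most $K\theta^k\mu[w]$ for $k\le2\kappa$, and at most $K\theta^{k-2\kappa}\mu[w]^2$ otherwise. So the count has mean $N\mu[w]\ge m/4$ and variance at most $KN\mu[w]$. By Chebyshev's inequality it is below $m/8$ with probability at most $K/m$. Conditioning on the word at $i$ multiplies this by at most $K$, by Lemma 2.2(b).

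(c) The assumption forces $\kappa\le K\log n$. Split $I$ into residue classes modulo $2\kappa+1+g$, with $g$ a large constant. Within a class, the conditional probability of an occurrence given the earlier outcomes lies in $[\mu[w]/2,\,3\mu[w]/2]$. Apply Chernoff's bound to each class and add.

(d) By (a), the times with $|\nu-i|>j$ contribute at most $K\theta^j+Kt$. A time $\nu\in D_i$ with $0<|\nu-i|\le j$ forces $|X_\nu-X_i|\le K\theta^\kappa$. For fixed $j$ this has probability $o(1)$, since periodic points have measure zero. Let $j\to\infty$. ∎

The following estimates hold for each fixed orbit.

**LEMMA 4.5** *There is a function $\Psi_\omega$ of a window, the same for all $i$, such that:*

(a) *$P\big(|\bar Z_i|>Kt|A_i|^{-1/2}\mid\omega\big)\le Ke^{-t^2}$ for $t\ge1$;*

(b) *$P\big(|\bar X_i-\Psi_\omega(W_i)|>Kt|D_i|^{1/2}/|S_i|\mid\omega\big)\le Ke^{-t^2}$ for $t\ge1$;*

(c) *$P\big(|\hat X_i-X_i|\le t\mid\omega\big)\le Kt|D_i|/|S_i|^{1/2}$ for $t>0$.*

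PROOF: Let $\partial=\{k:\kappa-L<|k|\le\kappa\}$. For $\nu\in D_i$ the signals differ by less than $\rho<\delta$ at the positions $|k|\le\kappa-L$, so those positions match automatically. Only the $2L$ positions in $\partial$ decide whether $\nu\in A_i$. Throughout the proof, condition on $\omega$ and on $(Z_{i+k})_{k\in\partial}$.

For $\nu\in D_i$ put $e_\nu=1\{\nu\in A_i\}$ and $J_\nu=\{\nu\}\cup(\nu+\partial)$. Set aside the boundedly many $\nu$ for which $J_\nu$ meets $i+\partial$. Each $J_\nu$ meets at most $(2L+1)^2$ others. So the remaining indices fall into boundedly many classes, within each of which the $J_\nu$ are disjoint. Within a class all the variables $e_\nu$ and $Z_\nu$ are independent.

(a) Apply Hoeffding's inequality to $\sum e_\nu Z_\nu$ over one class, conditionally on the $e_\nu$ of that class. The sum is at most $Kt|A_i|^{1/2}$, except with probability $Ke^{-t^2}$. Add the classes and the terms set aside.

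(b) Let $q_\nu(y)$ be the probability that $(X_{\nu+k})_{|k|\le\kappa}$, with fresh noise added, matches the window $y$. Put $\Psi_\omega=\sum_{\nu\in I}q_\nu X_\nu/\sum_{\nu\in I}q_\nu$, or $0$ if the denominator vanishes. The numbers $q_\nu(W_i)$ are fixed by our conditioning. They vanish off $D_i$, equal $1$ on $S_i$, and equal the conditional mean of $e_\nu$ unless $\nu$ was set aside. Now
$$\bar X_i-\Psi_\omega(W_i)=\frac1{|A_i|}\sum_{\nu\in D_i}\big(e_\nu-q_\nu(W_i)\big)\big(X_\nu-\Psi_\omega(W_i)\big),$$
and Hoeffding's inequality applies in each class.

(c) For each time $\nu\notin i+\partial$, record the $2L$ bits $1\{|Y_\nu-Y_{i+k}|<3\delta\}$, $k\in\partial$. These records determine $A_i$. Each depends only on its own $Z_\nu$, so the $Z_\nu$ remain independent given the records. Let $\pi_\nu$ be the probability of the record that was observed at $\nu$. Then $E\pi_\nu^{-1}\le4^L$. Given the records, the first coordinate of $Z_\nu$ has density at most $K/\pi_\nu$.

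The set $S'=S_i\setminus(i+\partial)$ contains $i$, so $|S'|\ge|S_i|/(2L+1)$. By Lemma 2.3 and the inequality between quadratic and harmonic means, the first coordinate of $\sum_{\nu\in A_i}Y_\nu$ has conditional density at most
$$K\Big(\sum_{\nu\in S'}\pi_\nu^2\Big)^{-1/2}\le K|S'|^{-3/2}\sum_{\nu\in S'}\pi_\nu^{-1}.$$
The event in (c) confines this coordinate to a fixed interval of length at most $2t|D_i|$. Take the expectation over the records. ∎

The last lemma lets us apply Lemma 4.3 to the filter, although the filter uses the whole series. For $g\ge\kappa$, let $\tilde X_i$ be the average of $Y_\nu$ over those $\nu\in A_i$ with $|\nu-i|\ge5g$. If there are none, let $\tilde X_i=Y_i$. With $N_i=|\{\nu\in D_i:|\nu-i|<5g\}|$ we have
$$|\hat X_i-\tilde X_i|\le K\min(1,N_i/|S_i|).\tag{4}$$

**LEMMA 4.6** *We have $E|\tilde X_i-X_i|^2\ge cb(\kappa)-K\theta^g$. If the event $H$ depends only on the level-$2g$ word at $i$, then*
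$$P(|\tilde X_i-X_i|\le t,\ H)\le\sup_\Psi P(|\Psi(W_i)-X_i|\le t+K\theta^g,\ H)+K\theta^g.$$

PROOF: Let $\xi$ be the level-$2g$ word at $i$. Let $\zeta=(\omega_j)_{|j-i|\ge3g}$, and let $V$ consist of the observations $Y_j$ with $|j-i|\ge4g$. Then $\tilde X_i$ is a function of $W_i$ and $V$.

Choose an orbit with itinerary $\xi$, depending only on $\xi$, and use it in place of the signal in $W_i$. Likewise use an orbit depending only on $\zeta$ in $V$. By Lemma 2.1(a) the displacements sum to at most $K\theta^g$. By Hypothesis 2.3 the joint law changes by at most $K\theta^g$ in total variation.

By Lemma 2.2(b), $\xi$ and $\zeta$ are independent up to total variation $K\theta^g$. The noise terms in $W_i$ and $V$ are disjoint. Hence the law of $((\xi,W_i),V)$ is within $K\theta^g$ of the product of its two marginals.

Under the product law we may fix $V$, and $\tilde X_i$ becomes a function of $W_i$ alone. Since $\xi$ determines $X_i$ to within $K\theta^g$ and all the variables are bounded, the second claim follows. So does the first, by Lemma 4.3(a). ∎

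Write $R=E|\hat X_i-X_i|^2$.

**THEOREM 4.1** *Uniformly for $\kappa_0\le\kappa\le n/20$ and $i\in I$,*
$$R\asymp b(\kappa)+v_n(\kappa).$$

PROOF: Write $b=b(\kappa)$ and $v=v_n(\kappa)$. By Lemma 4.3(c) we can take $g=K_1\kappa$, with $K_1$ so large that $\theta^g=o(b)$ as $\kappa\to\infty$. Lemma 4.4(a) gives $E(N_i\mid w)\le K+Kg\mu[w]\le K$. Let $G$ be the event $|S_i|\ge(1+m)/16$. Its complement has probability at most $Kv$, by Lemma 4.4(b).

*Upper bound.* Lemmas 4.5(a) and 4.4(b) give
$$E(|\bar Z_i|^2\mid w)\le KE(|S_i|^{-1}\mid w)\le K/(1+m).\tag{5}$$
So the noise contributes at most $Kv$, as does the bias off $G$. On $G$,
$$|\bar X_i-X_i|^2\le\frac{16}{1+m}\sum_{\nu\in D_i}|X_\nu-X_i|^2 .$$
The terms with $|\nu-i|<5g$ have total expectation at most $Kv$.

For any other $\nu$, the level-$g$ words at $i$ and $\nu$ have joint law at most $K$ times the product law. If $\nu\in D_i$, then all points $x,y$ of the two cylinders satisfy $y\in B_\kappa(x)$ and $|X_\nu-X_i|\le|x-y|+K\theta^g$. Also $(1+m)^{-1}\le K/(np_\kappa(x))$. Each such term therefore has expectation at most $K(b+\theta^{2g})/n$. Hence $R\le K(b+v)$.

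*Lower bound.* In Lemma 4.5(c), choose $t$ to make the right side $1/2$. This gives $E(|\hat X_i-X_i|^2\mid\omega)\ge c|S_i|/|D_i|^2$. Given $w$, with probability at least $1/2$ we have $c(1+m)\le|S_i|\le|D_i|\le K(1+m)$. This follows from Lemma 4.4(a) and (b), using $|S_i|\ge1$ when $m$ is bounded. Therefore $R\ge cv$.

By (4), $E|\hat X_i-\tilde X_i|^2\le KP(G^c)+KE[N_i/(1+m)]\le Kv$. Lemma 4.6 now gives
$$cb\le E|\tilde X_i-X_i|^2\le2R+Kv\le KR.\qquad∎$$

**COROLLARY 4.1** *For all $\kappa_0\le\kappa\le n/20$ we have $R\ge cn^{-\beta_0/(\beta_0+2h)}$. The exponent is at most $1/(1+u)$. It is strictly smaller unless $\phi$ is cohomologous to a constant.*

PROOF: We have $p_\kappa\le Ke^{-2h\kappa}$ on a set of measure at least $1/3$. This follows from the central limit theorem, or directly if $\phi$ is cohomologous to a constant. Hence $R\ge c(e^{-\beta_0\kappa}+\min(1,e^{2h\kappa}/n))$, and we minimize over $\kappa$. The convex function $\mathcal P(t\phi)$ has value $0$ and slope $-h$ at $t=1$. Thus $\beta_0\le2h/u$, with strict inequality when the function is strictly convex. ∎

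**COROLLARY 4.2** *Suppose that $\beta=-\lim\kappa^{-1}\log b(\kappa)$ exists. By Lemma 4.2 it does for conformal $F$, and then $\beta=-\max\{\mathcal P(\phi+2\psi^s),\mathcal P(\phi+2\psi^u)\}$. If $\kappa/\log n\to\tau\in(0,\infty)$, then*
$$R=n^{-\min\{\tau\beta,V(\tau)\}+o(1)},\qquad V(\tau)=\max_{0\le t\le1}\big(1-t-2\tau\mathcal P(t\phi)\big).$$
*The best window gives $R=n^{-\Theta+o(1)}$, where*
$$\Theta=\max_{0\le t\le1}\frac{(1-t)\beta}{\beta+2\mathcal P(t\phi)}.$$

PROOF: We have $v_n(\kappa)\asymp\sum_w\min(\mu[w],1/n)$, the sum being over level-$\kappa$ words. For $0\le t\le1$ this is at most $n^{t-1}\sum_w\mu[w]^t\asymp n^{t-1}e^{2\kappa\mathcal P(t\phi)}$.

Conversely, let $t$ attain $V(\tau)$. Let $\mu_t$ be the Gibbs state of $t\phi$, and put $\chi_t=-\int\phi\,d\mu_t$. Optimality gives $2\tau\chi_t=1$ if $0<t<1$. It gives $2\tau\chi_t\le1$ if $t=0$, and $2\tau\chi_t\ge1$ if $t=1$. Words typical for $\mu_t$ satisfy $\mu[w]=n^{-2\tau\chi_t+o(1)}$. In all three cases they therefore satisfy
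$$\min(\mu[w],1/n)=n^{t-1+o(1)}\mu[w]^t=n^{-V(\tau)+o(1)}\mu_t[w].$$
Summing over these words gives $v_n(\kappa)=n^{-V(\tau)+o(1)}$.

If $\kappa/\log n$ tends to $0$ or $\infty$, the proof of Corollary 4.1 gives $R=n^{-o(1)}$. Finally, interchanging the maxima over $\tau$ and $t$ gives $\Theta$. ∎

**COROLLARY 4.3** *Let $\kappa\to\infty$. Suppose $\phi$ has limiting variance $\sigma^2>0$ and $(2h\kappa-\log n)/(\sigma\sqrt{2\kappa})\to s\in[-\infty,\infty]$. Then*
$$R\to\Phi(s)\,E|Z_0|^2,$$
*where $\Phi$ is the standard normal distribution function. If instead $\sigma=0$, then $R\to0$ if and only if $2h\kappa-\log n\to-\infty$.*

PROOF: Fix $T>1$. By the central limit theorem, $P(m<1/T)\to\Phi(s)$ and $P(m>T)\to1-\Phi(s)$. The event $m>T$ contributes at most $K\theta^\kappa+K/T$ to $R$, by Lemma 2.1(a) and (5). On the event $m<1/T$ we have $D_i=\{i\}$, except with probability $K/T+o(1)$, by Lemma 4.4(d). The error is then $Z_i$, which is independent of $\omega$. Let $T\to\infty$.

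If $\sigma=0$, then $v_n(\kappa)\asymp\min(1,e^{2h\kappa}/n)$, and Theorem 4.1 applies. ∎

We turn to Stover's criterion $M_n=\max_{i\in I}|\hat X_i-X_i|$. Let $\chi$ be the largest mean of $-\phi$ under an invariant probability measure on $\Lambda$. Then $p(\kappa):=\min_\Lambda p_\kappa=e^{-2\chi\kappa+o(\kappa)}$.

**THEOREM 4.2** *Let $\kappa=\kappa_n\to\infty$.*

(a) *Suppose $\limsup2\chi\kappa/\log n<1$. Then*
$$\frac1{\log n}\Big(\ell(\kappa)+\frac1{\sqrt{np(\kappa)}}\Big)\le M_n\le K\Big(\ell(\kappa)+\sqrt{\frac{\log n}{np(\kappa)}}\Big).$$
*The upper bound holds almost surely for all large $n$. The lower bound holds with probability tending to one.*

(b) *If $\liminf2\chi\kappa/\log n\ge1$, then $P(M_n\ge n^{-\epsilon})\to1$ for every $\epsilon>0$.*

PROOF: (a) Fix $j$. All words of levels $\kappa$ and $\kappa+j$ have probability at least $n^{-1+\epsilon}$, for some $\epsilon>0$. Lemma 4.4(c) and the Borel–Cantelli lemma show that eventually each occurs with frequency comparable to its probability. Then $|S_i|\asymp|D_i|\asymp np_\kappa(X_i)$ for all $i$. Put $\varepsilon_n=(np(\kappa))^{-1/2}$. Lemma 4.5(a) and (b), with $t=2\sqrt{\log n}$, show that almost surely, for large $n$,
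$$\max_i|\bar Z_i|+\max_i|\bar X_i-\Psi_\omega(W_i)|\le K\varepsilon_n\sqrt{\log n}.\tag{6}$$
Since $|\bar X_i-X_i|\le\ell(\kappa)$, the upper bound follows.

For the lower bound, first apply Lemma 4.5(c) at the first time that carries a least likely word. This gives $M_n\ge\varepsilon_n(\log n)^{-1/4}$ with probability tending to one.

Next use Lemma 4.1 to choose $x$ and $x'\in B_\kappa(x,r_0/3)$ with $|x-x'|\ge c\ell(\kappa)$, where $r_0$ is as in Lemma 4.3. Let $w,w'$ be level-$(\kappa+j)$ words whose cylinders contain $x,x'$. For a large fixed $j$, these cylinders have diameter at most $|x-x'|/4$ and lie in $B_\kappa(x,r_0/3)$ and $B_\kappa(x',r_0/3)$ respectively.

Let $H$ be the set of windows on which $\Psi_\omega$ is closer to $x$ than to $x'$. If $i$ carries $w$ and $i'$ carries $w'$, the conditional laws of their windows are within $1/2$ in total variation. Hence
$$P(W_i\notin H\mid\omega)+P(W_{i'}\in H\mid\omega)\ge\tfrac12 .$$
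Either the first probability is at least $1/4$ for all such $i$, or the second is for all such $i'$. On the corresponding event, $\Psi_\omega$ misses the signal by at least $|x-x'|/4$.

Each of the two words occurs in at least $n^{\epsilon/2}$ disjoint windows, and these are independent given $\omega$. So such a miss occurs with probability tending to one. By (6), $M_n\ge c\ell(\kappa)-K\varepsilon_n\sqrt{\log n}$. The two lower bounds together prove (a).

(b) We find a time $i$, depending only on $\omega$, with $|D_i|\le n^{2\epsilon}$ with probability tending to one. Lemma 4.5(c) then gives $M_n\ge n^{-3\epsilon}$, which suffices since $\epsilon$ is arbitrary.

If all words have $m<n^\epsilon$, any fixed $i$ works, by Lemma 4.4(a). Otherwise join a most likely word to a least likely one by a connecting word, and slide a window along the result. Each step changes the probability by a bounded factor, and $np(\kappa)\le n^{o(1)}$. So some word has $n^\epsilon\le m\le Kn^\epsilon$. By Lemma 4.4(a) and (c), with probability tending to one it occurs, and its first occurrence has $|D_i|\le Kn^\epsilon$. ∎

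Since $\ell(\kappa)^2\ge cb(\kappa)\ge ce^{-\beta_0\kappa}$, windows with $\kappa\to\infty$ and $\kappa=o(\log n)$ give $M_n=n^{-o(1)}$ in probability. If $\gamma=-\lim\kappa^{-1}\log\ell(\kappa)$ exists, the best exponent for $M_n$ is $\gamma/(2\gamma+2\chi)$. For conformal $F$, Lemma 4.2 identifies $\gamma$ as the least mean of $-\psi^s$ or $-\psi^u$ under an invariant measure.

Finally we let the window vary with $i$ and with the data. Write $\hat X_i(\kappa)$ and $A_i(\kappa)$ to show the dependence on the window, and put $a=1/(2+2u)$.

**THEOREM 4.3**

(a) *For every $\alpha>a$, uniformly in $i$,*
$$P\Big(\min_\kappa|\hat X_i(\kappa)-X_i|\le n^{-\alpha}\Big)\to0,$$
*where the minimum is over all $\kappa_0\le\kappa\le n/20$ for which the estimate is defined.*

(b) *Suppose $F$ is conformal and $\int\psi^sd\mu\le-h/u$. For $\log^2n<i\le n-\log^2n$, let $\hat\kappa_i$ be the largest $\kappa\le\log^2n$ with $|A_i(\kappa)|\ge n^{1/(1+u)}$, or $\kappa_0$ if there is none. Then, uniformly in such $i$,*
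$$\frac{\log|\hat X_i(\hat\kappa_i)-X_i|}{\log n}\to-a\quad\text{in probability.}$$

The assumption in (b) holds for the solenoid. It also holds on every surface, by Ruelle's inequality for $F^{-1}$. In these cases $a=1/4$.

PROOF: (a) We may assume $\alpha<1$. Fix $\epsilon>0$ small in terms of $\alpha-a$, $a$ and $h$. Let $g=\lceil K_2\log n\rceil$, with $K_2$ so large that $\theta^g\le1/n$ and all level-$g$ words have probability at most $n^{-2}$.

The sets $D_i$ decrease with $\kappa$. By Lemma 4.4(d), with probability tending to one $\hat X_i(\kappa)=Y_i$ for all $\kappa\ge g$. Since $P(|Z_i|\le n^{-\alpha})\to0$, only the $O(\log n)$ windows $\kappa\le g$ remain.

By the ergodic theorem, with probability tending to one,
$$|\phi_1^k(X_i)+kh|\le\epsilon\log n,\qquad|\phi_{-k}^0(X_i)+kh|\le\epsilon\log n\qquad(k\le2g).\tag{7}$$
For each $\kappa$, Lemma 4.4(a) and (b) give $n^{-\epsilon}(1+m)/16\le|S_i|\le|D_i|\le n^\epsilon(1+m)$, except with probability $Kn^{-\epsilon}$. Put $T=1+ne^{-2h\kappa}$. There is thus an event $G$, depending on $\omega$ and of probability tending to one, on which (7) holds and
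$$n^{-4\epsilon}T\le|S_i|\le|D_i|\le n^{4\epsilon}T\qquad\text{for all }\kappa\le g.\tag{8}$$
It suffices to bound $P(|\hat X_i(\kappa)-X_i|\le n^{-\alpha},\,G)$ by a fixed negative power of $n$ for each $\kappa\le g$.

If $T\le n^{a+\alpha}$, Lemma 4.5(c) gives the bound $Kn^{-\alpha+6\epsilon}T^{1/2}\le Kn^{-(\alpha-a)/2+6\epsilon}$.

If $T>n^{a+\alpha}$, then $e^{h\kappa}\le n^{ua}$ for large $n$. By (4) and (8), on $G$ we have $|\hat X_i-\tilde X_i|\le Kg\,n^{4\epsilon-a-\alpha}\le n^{-\alpha}$. Take $j=\lceil\epsilon\log n\rceil$. On $G$, the level-$(\kappa+j)$ word at $i$ is one on whose cylinder $\exp(-\phi_1^{\kappa+j})\le Kn^\epsilon e^{h(\kappa+j)}$. Apply Lemma 4.6 with $H$ equal to this last event, and then Lemma 4.3(b). This gives the bound
$$Kn^{-u\alpha+\epsilon}e^{h(\kappa+j)}+K\theta^j+K/n\le Kn^{-u(\alpha-a)+\epsilon(1+h)}+K\theta^{\epsilon\log n}+K/n .$$
Both bounds are negative powers of $n$, which proves (a).

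(b) The sets $A_i(\kappa)$ decrease with $\kappa$, so (8) gives $e^{h\hat\kappa_i}=n^{ua+O(\epsilon)}$ on $G$. Apply Lemma 4.5(a) with $t=\sqrt{\log n}$ to all $\kappa\le g$ at once. With probability tending to one, it bounds the noise at $\hat\kappa_i$ by $Kn^{-a}\sqrt{\log n}$.

By Lemma 4.2 and the ergodic theorem, with probability tending to one the bias is at most
$$K\ell_{\hat\kappa_i}(X_i)\le n^\epsilon e^{-h\hat\kappa_i/u}=n^{-a+O(\epsilon)}.$$
As $\epsilon$ is arbitrary, this is the required upper bound. The lower bound is (a). ∎

## 5 Conclusion

Under Hypotheses 2.1–2.3, Lalley's filter has a polynomial rate only when its window is of order $\log n$, and the exponent never exceeds $1/4$. For a two-dimensional attractor there is a simple rule that reaches this exponent at typical times: lengthen the window for as long as $\sqrt n$ matches remain.

The lower bounds concern this filter and do not exclude faster estimates of other kinds. Theorems 4.1, 4.2 and 4.3(a) hold in every dimension, but we have evaluated the exponents $\beta$ and $\gamma$ only for conformal attractors. Nothing is claimed for the Hénon map, which is not uniformly hyperbolic at the parameters simulated in [Sto04].
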